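\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\oyy}{\Omega_{yy}}
\newcommand{\oyx}{\Omega_{yx}}
\newcommand{\oxx}{\Omega_{xx}}
\newcommand{\Ts}{\Theta^{*}}
\newcommand{\ip}[2]{\langle\!\langle #1,\, #2 \rangle\!\rangle}
\newcommand{\tr}{\textnormal{tr}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\lmin}{\lambda_{\textnormal{min}}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\geq}{\geqslant}
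\renewcommand{\leq}{\leqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Direct links with high-dimensional responses]{The minimax rate for the direct links of a partial graphical model with high-dimensional responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bound of Okome Obiang, J\'ez\'equel and Pro\"ia for the partial Gaussian graphical model needs more observations than responses, and it pays for every edge between two responses. We determine how far it can be improved when the target is the matrix of direct links. Suppose that $p$ predictors and $q$ responses are jointly Gaussian, with a spectrum bounded away from zero and infinity, and that there are at most $s$ direct links. The graphs within each group are arbitrary. For all $n \geq 2$, $p$, $q$ and $1 \leq s \leq pq$, the minimax squared Frobenius error from $n$ observations is
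$$
\min\Big\{ m,\ \frac{s \ln(\de pq/s)}{n} \Big( 1 + \frac{m}{n} \Big) \Big\}, \qquad m = \min\{s,p,q\},
$$
up to constants depending on the spectral bounds. The upper bound is attained by a convex program, tuned with $s$ and these bounds, that estimates neither of the two inner graphs. For $s = q \leq p$, the sample size needed to reduce the trivial error by a large constant factor is of order $\ln p + \sqrt{q \ln p}$. The same order is necessary and sufficient for exact selection when $8 \leq q \leq p$ and the links are multiples of a small known constant.
\end{abstract}

\maketitle

\section{Introduction}

We study the number of observations needed to estimate the direct links between predictors and responses when both are numerous. Partial graphical models were introduced so that the graph of the predictors would not have to be estimated. The graph of the responses is still estimated, and it weighs on the guarantees. Okome Obiang, J\'ez\'equel and Pro\"ia \cite{OJP} point out in their Remark 2.3 that their theorem needs a sample size at least proportional to the number $q$ of responses, which rules out high-dimensional responses. In their conclusion, they also ask for an analysis in which the graph of the responses is not penalized. This leads us to ask what can be achieved, by any method, when nothing is assumed about that graph. We show that the linear dependence on $q$ can be replaced by a square root, and that the square root cannot be removed.

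\subsection{Notation}

As in \cite{OJP}, $\vert A \vert_1$ is the sum of the absolute entries of a matrix $A$, $\Vert A \Vert_F$ and $\Vert A \Vert_2$ are its Frobenius and spectral norms, and $\ip{A}{B} = \tr(A^t B)$. We write $\vert A \vert_0$ for the number of non-zero entries, $\Vert A \Vert_{*}$ for the nuclear norm, $\Vert \cdot \Vert_{L^k}$ for the norm of a random variable in $L^k$ and $\KL$ for the Kullback--Leibler divergence. A standard Gaussian vector or matrix has independent $\cN(0,1)$ entries. A number $\kappa > 1$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\subsection{The direct links and their estimation}

We observe $n \geq 2$ independent copies $(Y_i, X_i) \in \dR^q \times \dR^p$ of a vector with law $\cN(0,\Sigma)$. They form the rows of the $n \times (q+p)$ matrix $\bZ = (\bY, \bX)$, and we set $S_{yx} = \bY^t \bX / n$. The precision matrix is
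$$
\Omega = \Sigma^{-1} = \begin{pmatrix} \oyy & \oyx \\ \oyx^t & \oxx \end{pmatrix}.
$$
Our target is the matrix of direct links $\Ts = \oyx$. Its entry $(j,k)$ vanishes exactly when response $j$ and predictor $k$ are independent given all the other variables. We assume that
\begin{equation}
\label{H}\tag{H}
\text{all the eigenvalues of $\Omega$ lie in $[\kappa^{-1}, \kappa]$.}
\end{equation}
For an integer $1 \leq s \leq pq$, let $\cM_s$ be the set of precision matrices that satisfy \eqref{H} and $\vert \oyx \vert_0 \leq s$. Both $\oyy$ and $\oxx$ may be dense.

The penalized conditional likelihood of $(\oyy, \oyx)$ goes back to Sohn and Kim \cite{SK} and to Yuan and Zhang \cite{YZ}. Chiquet \textit{et al.} \cite{CMR} added a structural penalty, which is generalized in \cite{OJP}. The guarantees of \cite{YZ} and \cite{OJP} bound the squared error on the pair by a quantity of order $\vert S \vert \ln(p+q)/n$, once $n$ exceeds a multiple of $q + \vert S \vert \ln(p+q)$. Here $S$ is the support of the pair, so that with $s$ links $\vert S \vert$ lies between $s+q$ and $s+q^2$.

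The work closest to ours is that of Ma, Lu and Liu \cite{MLL}, who also allow two dense inner graphs. They estimate an auxiliary matrix having $O(s^2)$ non-zero entries, which gives a squared error of order $s^2 \ln(p+q)/n$. Liu \textit{et al.} \cite{LSSF} select the edges between two groups through a density ratio. Their sample size is quadratic in the sparsity, and their boundedness assumption excludes Gaussian laws. The matrix $\oyx$ is also the cost in a Gaussian inverse entropic transport problem. For sparse costs and compactly supported marginals, the sample size of Andrade \textit{et al.} \cite{APP} is exponential in the $\ell_1$ norm of the cost. As for lower bounds, Eldan \cite{El} shows that one entry of an unrestricted precision matrix requires a sample size proportional to the dimension, and Ren \textit{et al.} \cite{RSZZ} find the entrywise rate when the whole graph is sparse. Finally, in the related problem of sparse canonical correlation, Gao \textit{et al.} \cite{GMRZ} prove that unknown inner covariances do not change the minimax rate. To our knowledge, the minimax rate over $\cM_s$ was not known.

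\subsection{Organization of the paper}

The paper has two aims.
\begin{enumerate}
\item Find the minimax rate over $\cM_s$ for all $(n,p,q,s)$, logarithms included, and attain it with a convex program (Section \ref{SecRate}).
\item Measure what prior knowledge on the direct links can bring, and find the sample size for exact selection when their values are discrete (Section \ref{SecPrior}).
\end{enumerate}
Section \ref{SecConclu} lists some limitations. The proofs are in Section \ref{SecPro}, and the Appendix records the order in which the constants are chosen.

\section{The minimax rate for the direct links}
\label{SecRate}

The rate is expressed with the three quantities
\begin{equation}
\label{DefNu}
m = \min\{s,p,q\}, \qquad \ell = \ln\frac{\de\, pq}{s} \qquad \text{and} \qquad \nu = \frac{n^2}{n+m}.
\end{equation}
The first one bounds the rank of $\Ts$, and the last one acts as an effective sample size. For $\Theta \in \dR^{q \times p}$, consider the antisymmetric matrices
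$$
J_{\Theta} = \begin{pmatrix} 0 & \Theta \\ -\Theta^t & 0 \end{pmatrix} \qquad \text{and} \qquad M_{\Theta} = \bZ J_{\Theta} \bZ^t = \bY \Theta \bX^t - \bX \Theta^t \bY^t.
$$
With $n_2 = n(n-1)$, we replace the likelihood by the convex quadratic contrast
\begin{equation}
\label{DefQ}
Q_n(\Theta) = \frac{\Vert M_{\Theta} \Vert_F^2}{2 n_2} + 2\, \ip{S_{yx}}{\Theta} = \frac{1}{n_2} \sum_{i<j} \big( Y_i^t \Theta X_j - Y_j^t \Theta X_i \big)^2 + \frac{2}{n} \sum_{i=1}^n Y_i^t \Theta X_i.
\end{equation}
It involves no nuisance parameter, and yet it identifies the direct links.

\begin{prop}
\label{PropId}
Under \eqref{H}, for all $\Theta \in \dR^{q \times p}$,
$$
\dE[Q_n(\Theta) - Q_n(\Ts)] = \tfrac{1}{2} \Vert \Sigma^{1/2} J_{\Theta - \Ts} \Sigma^{1/2} \Vert_F^2 \geq \kappa^{-2}\, \Vert \Theta - \Ts \Vert_F^2.
$$
\end{prop}
\begin{proof}
See Section \ref{SecProId}.
\end{proof}

If $\Omega \in \cM_s$, then $\Ts$ belongs to $\cB = \{ \Theta : \Vert \Theta \Vert_2 \leq \kappa,\ \Vert \Theta \Vert_F \leq \kappa \sqrt{m} \}$. Our estimator is
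\begin{equation}
\label{DefEst}
\widehat{\Theta} \in \arg\min_{\Theta \in \cC}\, \big\{ Q_n(\Theta) + \mu\, \vert \Theta \vert_1 \big\}, \qquad \cC = \big\{ \Theta \in \cB : \Vert \bZ J_{\Theta} \Vert_2 \leq 3 \kappa^2 \sqrt{n+m} \big\}.
\end{equation}
The set $\cC$ is convex and compact, and it contains $0$.

\begin{thm}
\label{ThmRate}
For all $n \geq 2$, $p, q \geq 1$ and $1 \leq s \leq pq$,
$$
c\, \min\Big\{ m, \frac{s \ell}{\nu} \Big\} \leq \inf_{T}\, \sup_{\Omega \in \cM_s} \dE \Vert T - \oyx \Vert_F^2 \leq C\, \min\Big\{ m, \frac{s \ell}{\nu} \Big\},
$$
where the infimum is over all estimators. The upper bound is attained by \eqref{DefEst} with $\mu = 2 C_0 \sqrt{\ell/\nu}$, where $C_0$ depends only on $\kappa$.
\end{thm}
\begin{proof}
See Section \ref{SecProLow} for the lower bound and Section \ref{SecProUp} for the upper bound.
\end{proof}

\begin{rem}[Two regimes]
For $n \geq m$, the rate is $\min\{m, s\ell/n\}$. This is the usual rate for $s$ unknown coefficients among $pq$, so the two inner graphs cost nothing. In particular, $\vert S \vert$ can be replaced by $s$ in the bound of \cite{OJP}, and $s^2$ by $s$ in that of \cite{MLL}, provided that one changes the estimator and targets only $\oyx$. For $n < m$, the rate is $\min\{m, s m \ell/n^2\}$, and no estimator avoids the additional factor $m/n$.
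\end{rem}

\begin{rem}[High-dimensional responses]
Take $s = q \leq p$, that is, one link per response on average. The worst-case squared error of the null estimator is of order $q$. The minimax error is negligible compared with $q$ if and only if
$$
n \gg \ln(\de p) + \sqrt{q \ln(\de p)}.
$$
The number of responses may therefore be almost as large as $n^2/\ln p$. In the same setting, the theorem of \cite{OJP} needs $n$ to be at least of order $q \ln p$ when $\oyy$ is diagonal, and of order $q^2 \ln p$ when it is dense.
\end{rem}

\begin{rem}[Origin of the contrast]
Replacing $\bY$ by $O \bY$, for an orthogonal $n \times n$ matrix $O$, leaves $\bY^t \bY$ unchanged. As a function of $O$, the likelihood is thus proportional to $\exp(-\tr(O \bY \Ts \bX^t))$. Up to a factor, $Q_n$ is the score matching contrast of Hyv\"arinen \cite{Hy} for this family, in the version for manifolds of Mardia \textit{et al.} \cite{MKL}. Removing nuisance parameters by conditioning is classical, and Liang and Qin \cite{LQ} do so with permutations of the sample. The proofs do not use this interpretation.
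\end{rem}

\section{Prior knowledge and exact selection}
\label{SecPrior}

In this section, $8 \leq q \leq p$ and no sparsity is assumed. We take $s = pq$ in \eqref{DefNu}, so that $m = q$ and $\nu = n^2/(n+q)$. Prior knowledge is described by a finite set $\cF$ that contains $\Ts$. Let $\widetilde{\Theta}$ minimize $Q_n$ over $\cF \cap \cC$, with an arbitrary value if this set is empty. We set $\rho_0 = (1 - \kappa^{-1})/3$ and $\tau_0 = (\rho_0/2)^3$. A \emph{matching} is a matrix with at most one non-zero entry in each row and in each column.

\begin{thm}
\label{ThmPrior}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If \eqref{H} holds and $\Ts \in \cF$ then, for all $r > 0$,
$$
\dP\big( \Vert \widetilde{\Theta} - \Ts \Vert_F \geq r \big) \leq \de^{-(n+q)/2} + C \sum_{\Theta \in \cF,\ \Vert \Theta - \Ts \Vert_F \geq r} \de^{-c\, \nu \Vert \Theta - \Ts \Vert_F^2}.
$$
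\item For all $0 < \tau \leq \tau_0$, there are two matchings that differ only by the sign of one entry $\pm \tau$ and have the following property. If $\nu \tau^2 \leq c$, any rule for deciding between them is wrong with probability at least $0.15$, for some $\Omega$ that satisfies \eqref{H} and has one of them as its block $\oyx$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecProPrior}.
\end{proof}

By (b), even a prior that leaves only two candidates may require a sample size of order $\sqrt{q}/\tau$. When the location of the links is unknown, a logarithm appears under the square root.

\begin{cor}
\label{CorSel}
Let $0 < \tau \leq \tau_0$ be known. Consider the matrices $\Omega$ that satisfy \eqref{H} and whose direct links are integer multiples of $\tau$, and set
$$
n^{*} = \frac{\ln p}{\tau^2} + \frac{\sqrt{q \ln p}}{\tau}.
$$
If $n \geq C n^{*}$, then $\oyx$ can be recovered exactly with probability at least $0.9$, uniformly over this class. If $n \leq c\, n^{*}$, no procedure recovers the support of $\oyx$ with probability at least $0.9$ uniformly, even when $\oyx$ is known to be a matching.
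\end{cor}
\begin{proof}
See Section \ref{SecProPrior}.
\end{proof}

\begin{rem}[The Oracle]
The simulations of \cite{OJP}, run with $q \leq 3$, include an Oracle that knows $\oyy$. For this Oracle and for a matching, each coordinate of $\oyy Y_i$ follows a linear regression on $X_i$ with at most one non-zero coefficient. Selection then requires the classical order of $\tau^{-2} \ln p$ observations. The second term of $n^{*}$ is therefore the cost of not knowing $\oyy$, and it dominates once $q \geq \tau^{-2} \ln p$.
\end{rem}

\begin{rem}[Row structures]
Suppose, as in Scenario 3 of \cite{OJP}, that each row of $\Ts$ equals $\pm \omega$ on one section and vanishes elsewhere, where $\omega$ and the length of the sections are known. Then $\vert \cF \vert \leq (2p)^q$. Under \eqref{H}, part (a) gives with high probability a squared error of order at most $q \ln p / \nu$, whatever the length of the sections.
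\end{rem}

\section{Conclusion}
\label{SecConclu}

For the direct links of a well-conditioned Gaussian model, two arbitrary inner graphs have exactly the effect, on the minimax rate, of replacing $n$ by $n^2/(n+m)$. Some questions remain. Our estimator is tuned with $s$ and $\kappa$, we did not track the dependence on $\kappa$, and we report no numerical experiments. We do not estimate $\oyy$, and we do not determine the performance of the estimator of \cite{OJP} itself outside the range of its theorem. Lastly, the upper bound of Corollary \ref{CorSel} relies on an exhaustive search and on discrete values. Whether $n^{*}$ remains the threshold when the non-zero links are only known to exceed $\tau$ in absolute value is left open.

\section{Technical proofs}
\label{SecPro}

We first collect the published results that we use. We then prove Proposition \ref{PropId}, the two halves of Theorem \ref{ThmRate}, and the results of Section \ref{SecPrior}.

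\subsection{Standard tools}

\begin{lem}
\label{LemGauss}
Let $G$ be a standard Gaussian $n \times d$ matrix, $B$ a fixed matrix with $d$ rows, and $u > 0$. Then $\dE \Vert GB \Vert_2 \leq \sqrt{n}\, \Vert B \Vert_2 + \Vert B \Vert_F$, and $\Vert GB \Vert_2$ exceeds this bound by more than $u \Vert B \Vert_2$ with probability at most $\de^{-u^2/2}$. If $n \leq d$, the $n$-th singular value of $G$ is at least $\sqrt{d} - \sqrt{n} - u$ with probability at least $1 - \de^{-u^2/2}$.
\end{lem}
\begin{proof}
These are Gordon's inequalities combined with Gaussian concentration. See Prop.~10.1 and 10.3 of \cite{HMT} and Thm.~II.13 of \cite{DS}.
\end{proof}

\begin{lem}
\label{LemIso}
Assume \eqref{H}, and let $\cG$ be a Borel set such that $\dP(\bZ \in \cG) \geq 1/2$. For all $u > 0$, with probability at least $1 - \de^{-u^2/(2\kappa)}$, there is $\bar{\bZ} \in \cG$ such that $\Vert \bZ - \bar{\bZ} \Vert_F \leq u$.
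\end{lem}
\begin{proof}
The matrix $\bZ = G\, \Sigma^{1/2}$ is a $\sqrt{\kappa}$-Lipschitz image of a standard Gaussian matrix. Apply the Gaussian isoperimetric inequality (see Chap.~3 of \cite{Ma}).
\end{proof}

\begin{lem}
\label{LemBirge}
Let $P_1, \ldots, P_N$, with $N \geq 2$, be probability measures whose pairwise divergences are at most $\frac{1}{2} \ln N$. Then any rule $\hat{\jmath}$ satisfies $P_j(\hat{\jmath} \neq j) \geq 0.15$ for some $j$.
\end{lem}
\begin{proof}
Birg\'e's form of Fano's lemma (Cor.~2.18 of \cite{Ma}) gives $\min_j P_j(\hat{\jmath} = j) \leq 2\de/(2\de+1)$.
\end{proof}

\begin{lem}
\label{LemSign}
If a matrix with entries in $\{0,1\}$ has at most $D \geq 2$ ones in each row and column, then these ones can be given signs so that the spectral norm is at most $2\sqrt{D-1}$.
\end{lem}
\begin{proof}
By Sec.~5 of Marcus, Spielman and Srivastava \cite{MSS}, every graph has a signing whose eigenvalues are at most the spectral radius of its universal cover. This radius is at most $2\sqrt{D-1}$ when the degrees are at most $D$. The spectrum of a signed bipartite graph is symmetric, whence the result.
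\end{proof}

\subsection{Properties of the contrast}
\label{SecProId}

Write $\bZ = G\, \Sigma^{1/2}$, where $G$ is standard Gaussian with rows $g_i^t$, and let $A_{\Theta} = \Sigma^{1/2} J_{\Theta} \Sigma^{1/2}$. This matrix is antisymmetric, $M_{\Theta} = G A_{\Theta} G^t$, and \eqref{H} gives
\begin{equation}
\label{NormA}
\Vert A_{\Theta} \Vert_2 \leq \kappa \Vert \Theta \Vert_2 \qquad \text{and} \qquad \sqrt{2}\, \kappa^{-1} \Vert \Theta \Vert_F \leq \Vert A_{\Theta} \Vert_F \leq \sqrt{2}\, \kappa \Vert \Theta \Vert_F.
\end{equation}

\subsubsection*{Proof of Proposition \ref{PropId}}
The diagonal of $M_{\Theta}$ vanishes, so that
\begin{equation}
\label{UStat}
\ip{M_{\Theta}}{M_{\Delta}} = \sum_{i \neq j} (g_i^t A_{\Theta} g_j)(g_i^t A_{\Delta} g_j) \qquad \text{and} \qquad \dE \ip{M_{\Theta}}{M_{\Delta}} = n_2\, \ip{A_{\Theta}}{A_{\Delta}}.
\end{equation}
Let $\Pi_y$ be the projection onto the first $q$ coordinates. Then $J_{\Ts} = \Pi_y \Omega - \Omega \Pi_y$, and therefore
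$$
\Sigma J_{\Ts} \Sigma = \Sigma \Pi_y - \Pi_y \Sigma = -J_{\Sigma_{yx}},
$$
where $\Sigma_{yx} = \dE S_{yx}$. It follows that, for all $\Theta$,
\begin{equation}
\label{Comm}
\ip{A_{\Ts}}{A_{\Theta}} = \ip{\Sigma J_{\Ts} \Sigma}{J_{\Theta}} = -2\, \ip{\Sigma_{yx}}{\Theta}.
\end{equation}
Hence $\dE Q_n(\Theta) = \frac{1}{2} \Vert A_{\Theta} \Vert_F^2 - \ip{A_{\Ts}}{A_{\Theta}}$. Complete the square and use \eqref{NormA}. \hfill \qedsymbol

\begin{lem}
\label{LemNorms}
Under \eqref{H}, any fixed $\Theta \in \cB$ satisfies $\dP(\Theta \notin \cC) \leq \de^{-(n+m)/2}$. For any fixed $\Theta \in 2\cB$,
\begin{gather*}
\dE \Vert \bZ J_{\Theta} \Vert_2 \leq C \sqrt{n+m}, \qquad \dE \Vert M_{\Theta} \Vert_2 \leq C \sqrt{n(n+m)}, \\
\dE \Vert \bZ J_{\Theta} \Vert_F^2 \leq C n \Vert \Theta \Vert_F^2, \qquad \dE \Vert M_{\Theta} \Vert_F^2 \leq C n^2 \Vert \Theta \Vert_F^2.
\end{gather*}
\end{lem}
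\begin{proof}
For $\Theta \in \cB$, the matrix $B = \Sigma^{1/2} J_{\Theta}$ satisfies $\Vert B \Vert_2 \leq \kappa^2$ and $\sqrt{n} \Vert B \Vert_2 + \Vert B \Vert_F \leq \kappa^2 (\sqrt{n} + \sqrt{2m}) \leq 2 \kappa^2 \sqrt{n+m}$. Lemma \ref{LemGauss} gives the probability bound and the first expectation. The Frobenius bounds follow from $\dE \Vert GB \Vert_F^2 = n \Vert B \Vert_F^2$ and from \eqref{UStat}. Now let $A = A_{\Theta}$ and let $G'$ be an independent copy of $G$. Since $GAG^t$ is centered, Jensen's inequality and the change of variables $(G \pm G')/\sqrt{2}$ give
$$
\dE \Vert GAG^t \Vert_2 \leq \dE \Vert GAG^t - G'AG'^{\,t} \Vert_2 = \dE \Vert GAG'^{\,t} + G'AG^t \Vert_2 \leq 2\, \dE \Vert GAG'^{\,t} \Vert_2.
$$
Two applications of Lemma \ref{LemGauss} bound the last expectation by $n \Vert A \Vert_2 + 2 \sqrt{n} \Vert A \Vert_F$.
\end{proof}

\subsection{The lower bound}
\label{SecProLow}

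The argument has three steps.
\begin{itemize}[label=$\rightarrow$]
\item (Lemma \ref{LemModel}) Build a model in which given direct links are exactly cancelled by indirect paths. These paths go through a known matching, after an unknown rotation.
\item (Lemma \ref{LemKL}) Show that averaging over the rotation reduces the information from $n$ to $\nu$.
\item (Lemma \ref{LemPack}) Find many well separated sparse matrices with a bounded spectral norm.
\end{itemize}
The reduction to a Gram matrix by a random rotation is also used in \cite{El}. The cancelling term is an inner product of two dense vectors, and thresholds of order $\sqrt{\text{dimension}}$ are familiar for one such quadratic functional, see \cite{KV} and \cite{VG}. Here a whole matrix of them has to be hidden at once.

Let $h, p' \geq 1$ be integers with $3h \leq q$ and $p = p' + 3h$, and let $0 < \rho \leq \rho_0$. Split the predictors into $X^a \in \dR^{p'}$, $X^0 \in \dR^h$ and $X^b \in \dR^{2h}$. Split the first $3h$ responses into $Y^a \in \dR^h$ and $Y^b \in \dR^{2h}$. The other responses are standard Gaussian and independent of everything else, and we omit them. Set $V = (Y^a, X^a, X^0)$ and $V' = (Y^b, X^b)$. Given $F \in \dR^{h \times p'}$ with $\Vert F \Vert_2 \leq 1$ and an orthogonal $2h \times 2h$ matrix $O$, define a linear map $T$ and a matrix $R$ by
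$$
T V = \rho \left( O^t \begin{pmatrix} Y^a \\ 0 \end{pmatrix},\ O^t \begin{pmatrix} F X^a \\ X^0 \end{pmatrix} \right) \in \dR^{4h} \qquad \text{and} \qquad R = \begin{pmatrix} I_{2h} & \rho I_{2h} \\ \rho I_{2h} & I_{2h} \end{pmatrix}.
$$
Let $\Omega_{F,O}$ be the precision matrix of the model
\begin{equation}
\label{Model}
V \sim \cN(0, I) \qquad \text{and} \qquad V'\, \vert\, V \sim \cN(R\, T V, R).
\end{equation}

\begin{lem}
\label{LemModel}
The matrix $\Omega_{F,O}$ satisfies \eqref{H}. Its direct links are $\rho^3 F$ between $Y^a$ and $X^a$, $-\frac{\rho}{1-\rho^2} I_{2h}$ between $Y^b$ and $X^b$, and zero elsewhere. In particular, they do not depend on $O$.
\end{lem}
\begin{proof}
The quadratic form of $\Omega_{F,O}$ is
$$
\Vert V \Vert^2 + (TV)^t R\, (TV) - 2\, V'^{\,t}\, TV + V'^{\,t} R^{-1} V'.
$$
The third term pairs responses with responses and predictors with predictors. The only products of a response and a predictor are $2 \rho^3 \langle Y^a, F X^a \rangle$ in the second term and $-\frac{2\rho}{1-\rho^2} \langle Y^b, X^b \rangle$ in the fourth. Moreover $\Vert T \Vert_2 \leq \rho \leq 1/3$, so that
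$$
\Vert \Omega_{F,O} - I \Vert_2 \leq \max\Big\{ \rho^2 (1+\rho), \frac{\rho}{1-\rho} \Big\} + \rho \leq 3 \rho \leq 1 - \kappa^{-1}.
$$
This implies \eqref{H} because $2 - \kappa^{-1} \leq \kappa$.
\end{proof}

Let $P_F$ be the law of the data when $O$ is drawn once from the Haar measure and $n$ independent observations are then drawn from \eqref{Model}.

\begin{lem}
\label{LemKL}
If $\Vert F \Vert_2 \leq 1$, $\Vert F' \Vert_2 \leq 1$ and $\Vert F \Vert_F = \Vert F' \Vert_F$, then
$$
\KL(P_F, P_{F'}) \leq C\, \frac{n^2}{n+h}\, \Vert F - F' \Vert_F^2.
$$
\end{lem}
\begin{proof}
The data matrices $\bY^a$, $\bX^a$ and $\bX^0$ are standard Gaussian, independent of each other and of $O$, whatever $F$ is. Consider
$$
N_F = \begin{pmatrix} \bY^a & 0 \\ \bX^a F^t & \bX^0 \end{pmatrix} \in \dR^{2n \times 2h} \qquad \text{and} \qquad \Gamma_F = N_F N_F^t.
$$
Condition on these three data matrices. The laws of $(\bY^b, \bX^b)$ under $(F,O)$ and $(F',O')$ are Gaussian with the same covariance. Their divergence is at most $\frac{1}{2} \rho^2 (1+\rho) \Vert N_F O - N_{F'} O' \Vert_F^2$, and the prefactor is smaller than $1$. If $U$ is an orthogonal matrix depending only on the conditioning variables, then $O' = UO$ is again Haar distributed. The chain rule and the joint convexity of the divergence yield
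\begin{equation}
\label{Procrustes}
\KL(P_F, P_{F'}) \leq \dE \min_{U} \Vert N_F - N_{F'} U \Vert_F^2.
\end{equation}
The choice $U = I$ bounds the minimum by $\Vert \bX^a (F-F')^t \Vert_F^2$, whose mean is $n \Vert F - F' \Vert_F^2$. This proves the lemma when $n > h/16$.

Suppose now that $n \leq h/16$. By polar decomposition, $N_F = \Gamma_F^{1/2} B$ and $N_{F'} = \Gamma_{F'}^{1/2} B'$, where $B$ and $B'$ have orthonormal rows. Choosing $U$ such that $B'U = B$ bounds the minimum by $\Vert D \Vert_F^2$, where $D = \Gamma_F^{1/2} - \Gamma_{F'}^{1/2}$. From $\Gamma_F - \Gamma_{F'} = \Gamma_F^{1/2} D + D\, \Gamma_{F'}^{1/2}$, we get $\ip{\Gamma_F - \Gamma_{F'}}{D} \geq \lmin(\Gamma_F)^{1/2} \Vert D \Vert_F^2$. Consequently,
\begin{equation}
\label{Gram}
\min_{U} \Vert N_F - N_{F'} U \Vert_F^2 \leq \frac{\Vert \Gamma_F - \Gamma_{F'} \Vert_F^2}{\lmin(\Gamma_F)}.
\end{equation}

Let $\mathcal{E}$ be the event on which the $n$-th singular values of $\bY^a$ and $\bX^0$ are at least $\sqrt{h}/2$ and $\Vert \bX^a F^t \Vert_2 \leq 3\sqrt{h}/2$. By Lemma \ref{LemGauss}, $\dP(\mathcal{E}^c) \leq 3\, \de^{-h/32}$. For $u, v \in \dR^n$, the quadratic form of $\Gamma_F$ at $(u,v)$ is
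$$
x^2 = \Vert (\bY^a)^t u + F (\bX^a)^t v \Vert^2 + \Vert (\bX^0)^t v \Vert^2, \qquad x \geq 0.
$$
On $\mathcal{E}$, we find successively $\Vert v \Vert \leq 2x/\sqrt{h}$, $\Vert (\bY^a)^t u \Vert \leq 4x$ and $\Vert u \Vert \leq 8x/\sqrt{h}$. Thus $\lmin(\Gamma_F) \geq h/68$ on $\mathcal{E}$.

The non-zero blocks of $\Gamma_F - \Gamma_{F'}$ are $\bY^a (F-F') (\bX^a)^t$, its transpose, and $\bX^a K (\bX^a)^t$ with $K = F^t F - F'^{\,t} F'$. By assumption, $\tr(K) = 0$ and $\Vert K \Vert_F \leq 2 \Vert F - F' \Vert_F$. The diagonal entries of the last block therefore have second moment $2 \Vert K \Vert_F^2$, and the others have second moment $\Vert K \Vert_F^2$. Hence
$$
\dE \Vert \Gamma_F - \Gamma_{F'} \Vert_F^2 = 2 n^2 \Vert F - F' \Vert_F^2 + n(n+1) \Vert K \Vert_F^2 \leq 10\, n^2 \Vert F - F' \Vert_F^2.
$$
In \eqref{Procrustes}, use \eqref{Gram} on $\mathcal{E}$ and $U = I$ on $\mathcal{E}^c$. Since $\dE \Vert \bX^a (F-F')^t \Vert_F^4 \leq 3 n^2 \Vert F - F' \Vert_F^4$, the Cauchy--Schwarz inequality gives
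$$
\KL(P_F, P_{F'}) \leq \Big( \frac{680\, n^2}{h} + 3 n\, \de^{-h/64} \Big) \Vert F - F' \Vert_F^2 \leq \frac{C n^2}{n+h}\, \Vert F - F' \Vert_F^2. \qedhere
$$
\end{proof}

\begin{lem}
\label{LemPack}
Let $h, p', s'$ be positive integers with $h \leq p'$ and $h \leq s' \leq h p'$. There is a set $\cF_0 \subset \dR^{h \times p'}$ with $\ln \vert \cF_0 \vert \geq c\, s' \ln(\de h p'/s')$ such that, for all distinct $F, F' \in \cF_0$,
$$
\vert F \vert_0 \leq s', \qquad \Vert F \Vert_2 \leq 4, \qquad \Vert F \Vert_F^2 = h \qquad \text{and} \qquad \Vert F - F' \Vert_F^2 \geq h.
$$
\end{lem}
\begin{proof}
If $p' < 256$, all the parameters are bounded and $\cF_0 = \{ \pm (I_h, 0) \}$ is suitable. Otherwise, let $k = \min\{ \lfloor s'/h \rfloor, \lfloor p'/256 \rfloor \}$, $b = \lfloor p'/k \rfloor$ and $t = hk$. Then
$$
s'/512 \leq t \leq s', \qquad b \geq \max\{ 256,\ h p'/(2s') \} \qquad \text{and} \qquad kb \geq h/2.
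$$
Fix $k$ disjoint groups of $b$ columns. Choosing one column in each group for each row amounts to choosing a word of length $t$ on $b$ letters. Call the word admissible if no column is chosen more than $4k$ times. When the letters are chosen one by one, at most $h/(4k) \leq b/2$ columns of a group are saturated, so there are at least $(b/2)^t$ admissible words. At most $2^t b^{t/2}$ words differ from a given one in fewer than $t/2$ positions. A greedy selection thus gives at least $(\sqrt{b}/4)^t \geq b^{t/4}$ admissible words at mutual Hamming distance at least $t/2$.

Each word defines a support of size $t$, and two selected supports have a symmetric difference of size at least $t$. Fill each support with entries $\pm k^{-1/2}$, using the signs of Lemma \ref{LemSign} with $D = 4k$. The four properties follow, and so does the bound on $\vert \cF_0 \vert$ since $b^2 \geq \de h p'/s'$.
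\end{proof}

\subsubsection*{Proof of the lower bound in Theorem \ref{ThmRate}}
The two groups play symmetric roles, so we may assume that $q \leq p$. Considering the cases $m = s$ and $m = q$ in turn, we see that $s \leq mp$ and $\ln(\de mp/s) \geq \ell/2$. Take $\rho = \rho_0$.

If $m \geq 4$, we use the laws $P_F$ with $h = \lfloor m/4 \rfloor$, $p' = p - 3h$ and $s' = \min\{ s - 2h, h p' \}$. If $m \leq 3$, we take $h = 1$, $p' = p$ and $s' = \min\{s,p\}$, and we let $P_F$ be the law of a sample in which $X$ is standard Gaussian, the first response is $-\rho^3 F X$ plus an independent $\cN(0,1)$ noise, and the other responses are independent $\cN(0,1)$ variables. For $\Vert F \Vert_2 \leq 1$, this last model satisfies \eqref{H}, its direct links are $\rho^3 F$, and $\KL(P_F, P_{F'}) \leq n \Vert F - F' \Vert_F^2 \leq 3 \nu \Vert F - F' \Vert_F^2$.

In both cases Lemma \ref{LemPack} applies, with $h \geq m/8$, $h p' \geq mp/32$ and $s/32 \leq s' \leq s$. Hence $\ln \vert \cF_0 \vert \geq c\, s \ell$. For $0 < a \leq 1$, the laws $P_{aF/4}$, $F \in \cF_0$, are mixtures of models of $\cM_s$, and their pairwise divergences are at most $C \nu a^2 h$. With the same $C$, choose
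$$
a^2 = \min\Big\{ 1, \frac{\ln \vert \cF_0 \vert}{2 C \nu h} \Big\}.
$$
The direct links are constant within each mixture, and their squared distances from one mixture to another are at least $\rho^6 a^2 h/16$. Apply Lemma \ref{LemBirge} to the rule that selects the matrix of links nearest to a given estimator. Under one of the mixtures, and hence under one of its components, the risk of this estimator is at least $0.15\, \rho^6 a^2 h/64 \geq c \min\{m, s\ell/\nu\}$. \hfill \qedsymbol

\subsection{The upper bound}
\label{SecProUp}

Let $\Omega \in \cM_s$. Since $\widehat{\Theta}$ and $\Ts$ belong to $\cB$, the squared error never exceeds $4 \kappa^2 m$. We may therefore assume in this section that $s \ell/\nu \leq m$, which implies $\ell \leq n$. There are two steps.
\begin{itemize}[label=$\rightarrow$]
\item (Lemma \ref{LemScore}) Show that the entries of the gradient of $Q_n$ fluctuate at the scale $\sqrt{\ell/\nu}$.
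\item (Lemma \ref{LemCurv}) Bound the curvature of $Q_n$ from below. The usual restricted isometry of the sample covariance is not available, because $s$ may be much larger than $n$.
\end{itemize}
Define the random matrix $W_{\Theta} \in \dR^{q \times p}$ by
$$
\ip{W_{\Theta}}{\Delta} = n_2^{-1}\, \ip{M_{\Theta}}{M_{\Delta}} - \ip{A_{\Theta}}{A_{\Delta}} \qquad \text{for all } \Delta.
$$
By \eqref{Comm}, $\nabla Q_n(\Ts) = W_{\Ts} + 2 (S_{yx} - \Sigma_{yx})$.

\begin{lem}
\label{LemScore}
There is a constant $C_0$ such that the following holds with $\mu_0 = C_0 \sqrt{\ell/\nu}$. Let $W = \nabla Q_n(\Ts)$, or $W = W_{\Theta}$ for a fixed $\Theta \in 2\cB$. There is a function $\zeta \geq 0$ of the sample such that $\dE \zeta^2 \leq s \mu_0^2$ and, for all $\Delta$,
$$
\vert \ip{W}{\Delta} \vert \leq \mu_0 \vert \Delta \vert_1 + \zeta \Vert \Delta \Vert_F.
$$
\end{lem}
\begin{proof}
Let $k = 2\ell \in [2, 2n]$ and $H = G^t G - nI$. For fixed vectors $u$ and $v$, the variable $u^t H v$ is a sum of $n$ independent centered sub-exponential terms, and Bernstein's inequality gives
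\begin{equation}
\label{Bern}
\Vert u^t H v \Vert_{L^{2k}} \leq C \sqrt{nk}\, \Vert u \Vert \Vert v \Vert.
\end{equation}
In particular, the entries of $S_{yx} - \Sigma_{yx}$ are bounded by $C \sqrt{k/n}$ in $L^k$.

Let $A = A_{\Theta}$, so that $\Vert A \Vert_2 \leq C$ and $\Vert A \Vert_F \leq C \sqrt{m}$. If $\Delta$ is an element of the canonical basis, then $A_{\Delta} = u v^t - v u^t$ for two columns $u$ and $v$ of $\Sigma^{1/2}$. The corresponding entry of $W_{\Theta}$ is
$$
\frac{2}{n_2}\, u^t G^t G A\, G^t G v - 2\, u^t A v = \frac{2}{n_2} \big( n\, u^t A v + n\, u^t H A v + n\, u^t A H v + u^t H A H v \big).
$$
By \eqref{Bern}, the first three terms contribute at most $C \sqrt{k/n}$ in $L^k$. For the last one, let $\Pi$ be the projection onto $\{u,v\}^{\perp}$ and let $A' = \Pi A \Pi$. The matrix $A - A'$ has rank at most $4$ and a bounded spectral norm. Its singular value decomposition, \eqref{Bern} and the Cauchy--Schwarz inequality give $\Vert u^t H (A - A') H v \Vert_{L^k} \leq C n k$. Next,
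$$
u^t H A' H v = (Gu)^t (G\Pi) A (G\Pi)^t (Gv),
$$
where $G\Pi$ is independent of $(Gu, Gv)$. Since $A$ is antisymmetric, we may replace $Gv$ by its component $w$ orthogonal to $Gu$. Given $(Gu, Gv)$, the variable is then distributed as $\Vert Gu \Vert \Vert w \Vert\, g^t A' g'$, with $g$ and $g'$ independent standard Gaussian vectors. The product $\Vert Gu \Vert \Vert Gv \Vert$ is bounded by $Cn$ in $L^k$, and
$$
\Vert g^t A' g' \Vert_{L^k} \leq C \sqrt{k}\, \big\Vert \Vert A' g' \Vert \big\Vert_{L^k} \leq C \sqrt{k}\, (\sqrt{m} + \sqrt{k}).
$$
Altogether, every entry of $W$ is bounded in $L^k$ by $C (\sqrt{k/n} + \sqrt{km}/n)$. This is at most $\mu_0/\de$ for $C_0$ large enough. Let $\zeta^2$ be the sum of the squares of the entries of $W$ that exceed $\mu_0$ in absolute value. The announced inequality holds, and
$$
\dE \zeta^2 \leq \mu_0^2 \sum_{i,j} \dE \vert W_{ij}/\mu_0 \vert^{k} \leq \mu_0^2\, pq\, \de^{-2\ell} \leq s \mu_0^2. \qedhere
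$$
\end{proof}

From now on, a bar indicates a quantity computed from a matrix $\bar{\bZ}$ instead of $\bZ$.

\begin{lem}
\label{LemCurv}
There is a constant $\epsilon_0 > 0$ such that, for each $r \geq \sqrt{s}\, \mu_0/\epsilon_0$, the following holds with probability at least $1 - \de^{-c \nu r^2}$. Every $\Delta \in \cC - \cC$ with $r \leq \Vert \Delta \Vert_F \leq 2r$ and $\mu_0 \vert \Delta \vert_1 \leq \epsilon_0 r^2$ satisfies $\Vert M_{\Delta} \Vert_F \geq c\, n r$.
\end{lem}
\begin{proof}
Let $\cK$ be the deterministic set of all $\Delta \in 2\cB$ with $r \leq \Vert \Delta \Vert_F \leq 2r$ and $\mu_0 \vert \Delta \vert_1 \leq \epsilon_0 r^2$. Set $\delta = 1/(8\kappa^2)$ and $k = \lceil (\epsilon_0 r/(\delta \mu_0))^2 \rceil$. Then $k \geq s$ and $k \ell \leq C \epsilon_0^2 \nu r^2$. Keeping only the $k$ largest entries of $\Delta \in \cK$ moves it by at most $\vert \Delta \vert_1/\sqrt{k} \leq \delta r$ in Frobenius norm. There are at most $\de^{k \ell}$ supports of size $\min\{k, pq\}$, and on each of them the ball of radius $2r$ has a $\delta r$-net of size at most $(5/\delta)^k$. So $\cK$ can be partitioned into at most $\exp(C \epsilon_0^2 \nu r^2)$ cells of diameter at most $4 \delta r$, where $C$ does not depend on $\epsilon_0$.

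Fix a cell and a point $\Delta_0$ in it. By \eqref{NormA}, every $\Delta$ in the cell satisfies $\Vert A_{\Delta} - A_{\Delta_0} \Vert_F \leq \Vert A_{\Delta_0} \Vert_F/2$, whence $\ip{A_{\Delta_0}}{A_{\Delta}} \geq r^2/\kappa^2$. Let $\zeta$ be associated with $W_{\Delta_0}$ by Lemma \ref{LemScore}, and let $\cG$ be the set of all $\bar{\bZ}$ such that
$$
\bar{\zeta} \leq 3 \sqrt{s}\, \mu_0, \qquad \Vert \bar{M}_{\Delta_0} \Vert_F \leq C n r \qquad \text{and} \qquad \Vert \bar{M}_{\Delta_0} \Vert_2 \leq C (n+m).
$$
By Lemma \ref{LemNorms} and Markov's inequality, $\dP(\bZ \in \cG) \geq 1/2$ for $C$ large enough. Assume that $\epsilon_0 \leq 1/(14 \kappa^2)$. For all $\bar{\bZ} \in \cG$ and all $\Delta$ in the cell, Lemma \ref{LemScore} gives
\begin{equation}
\label{Corr}
\ip{\bar{M}_{\Delta_0}}{\bar{M}_{\Delta}} \geq n_2\, (\kappa^{-2} - 7 \epsilon_0)\, r^2 \geq \frac{n^2 r^2}{4 \kappa^2}.
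\end{equation}

Let $0 < \epsilon \leq 1$. By Lemma \ref{LemIso}, with probability at least $1 - \exp(-\epsilon^2 \nu r^2/(2\kappa))$, we can write $\bZ = \bar{\bZ} + E$ with $\bar{\bZ} \in \cG$ and $\Vert E \Vert_F \leq \epsilon r \sqrt{\nu}$. Then
$$
\bar{M}_{\Delta} = M_{\Delta} - E J_{\Delta} \bZ^t - \bZ J_{\Delta} E^t + E J_{\Delta} E^t.
$$
Suppose that $\Delta$ lies both in the cell and in $\cC - \cC$. Each of the two middle terms has Frobenius norm at most $\Vert E \Vert_F \Vert \bZ J_{\Delta} \Vert_2 \leq C \epsilon n r$, because $\nu (n+m) = n^2$. The last term has nuclear norm at most $2 \kappa \Vert E \Vert_F^2$, and we pair it with the spectral norm of $\bar{M}_{\Delta_0}$. Thus \eqref{Corr} implies
$$
\frac{n^2 r^2}{4 \kappa^2} \leq C n r\, \Vert M_{\Delta} \Vert_F + C (\epsilon + \epsilon^2)\, n^2 r^2,
$$
where $C$ depends on neither $\epsilon$ nor $\epsilon_0$. Fix $\epsilon$ small enough to get $\Vert M_{\Delta} \Vert_F \geq c\, n r$. Then fix $\epsilon_0$ so small that there are at most $\exp(\epsilon^2 \nu r^2/(4\kappa))$ cells, and take a union bound.
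\end{proof}

\subsubsection*{Proof of the upper bound in Theorem \ref{ThmRate}}
Let $\Delta = \widehat{\Theta} - \Ts$ and $x = \Vert \Delta \Vert_F$, and let $\zeta$ be associated with $\nabla Q_n(\Ts)$. Recall that $\mu = 2\mu_0$. On the event $\{ \Ts \in \cC \}$, we compare the values of the objective at $\widehat{\Theta}$ and $\Ts$. Lemma \ref{LemScore} and the bound $\vert \Ts \vert_1 - \vert \widehat{\Theta} \vert_1 \leq 2 \sqrt{s}\, x - \vert \Delta \vert_1$ give
\begin{equation}
\label{Basic}
\frac{\Vert M_{\Delta} \Vert_F^2}{2 n_2} + \mu_0 \vert \Delta \vert_1 \leq (4 \sqrt{s}\, \mu_0 + \zeta)\, x.
\end{equation}
Set $r_j = 2^j \sqrt{s}\, \mu_0/\epsilon_0$ for $j \geq 0$. Suppose that $r_j \leq x \leq 2 r_j$ and that the conclusion of Lemma \ref{LemCurv} holds at $r_j$. Then either $\mu_0 \vert \Delta \vert_1 > \epsilon_0 r_j^2$ or $\Vert M_{\Delta} \Vert_F \geq c\, n r_j$. In both cases the left-hand side of \eqref{Basic} is at least $c x^2$, so that $x \leq C (\sqrt{s}\, \mu_0 + \zeta)$. Adding the contributions of the exceptional events, we obtain
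$$
\dE x^2 \leq r_0^2 + C (s \mu_0^2 + \dE \zeta^2) + \sum_{j \geq 0} 4 r_j^2\, \de^{-c \nu r_j^2} + 4 \kappa^2 m\, \de^{-(n+m)/2}.
$$
The last two terms are at most $C/\nu$, and the others are at most $C s \ell/\nu$. \hfill \qedsymbol

\subsection{Prior knowledge and selection}
\label{SecProPrior}

\subsubsection*{Proof of Theorem \ref{ThmPrior}}
For (a), by Lemma \ref{LemNorms} and a union bound, it suffices to show that for fixed $\Theta \in \cB$,
\begin{equation}
\label{Pair}
\dP\big( \Theta \in \cC,\ \Ts \in \cC,\ Q_n(\Theta) \leq Q_n(\Ts) \big) \leq C\, \de^{-c \nu x^2},
\end{equation}
where $\Delta = \Theta - \Ts$ and $x = \Vert \Delta \Vert_F$. We may assume that $\nu x^2$ exceeds a large constant. With $\Theta' = (\Theta + \Ts)/2$, we have
$$
D = Q_n(\Theta) - Q_n(\Ts) = \frac{\ip{M_{\Theta'}}{M_{\Delta}}}{n_2} + \frac{2}{n}\, \tr(\bY \Delta \bX^t).
$$
By \eqref{UStat}, the first term is a $U$-statistic of order two. Hoeffding's formula bounds its variance by
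$$
\frac{4}{n} \Var(g_1^t A_{\Theta'} A_{\Delta}^t g_1) + \frac{2}{n_2} \dE\big[ (g_1^t A_{\Theta'} g_2)^2 (g_1^t A_{\Delta} g_2)^2 \big] \leq \Big( \frac{8 \Vert A_{\Theta'} \Vert_2^2}{n} + \frac{18 \Vert A_{\Theta'} \Vert_F^2}{n_2} \Big) \Vert A_{\Delta} \Vert_F^2.
$$
The second term has variance at most $C x^2/n$. Hence $\Var(D) \leq C x^2/\nu$, while $\dE D \geq x^2/\kappa^2$ by Proposition \ref{PropId}. Chebyshev's inequality and Lemma \ref{LemNorms} then show that the set $\cG$ defined by
\begin{gather*}
\bar{D} \geq \frac{x^2}{2\kappa^2}, \qquad \Vert \bar{\bZ} J_{\Delta} \Vert_2 + \Vert \bar{\bZ} J_{\Theta'} \Vert_2 \leq C \sqrt{n+m}, \qquad \Vert \bar{\bZ} J_{\Delta} \Vert_F \leq C \sqrt{n}\, x, \\
\Vert \bar{M}_{\Delta} \Vert_F \leq C n x, \qquad \Vert \bar{M}_{\Theta'} \Vert_2 \leq C \sqrt{n(n+m)}
\end{gather*}
satisfies $\dP(\bZ \in \cG) \geq 1/2$.

Suppose that $\Theta, \Ts \in \cC$ and that $\bZ = \bar{\bZ} + E$, with $\bar{\bZ} \in \cG$, $\Vert E \Vert_F \leq \epsilon x \sqrt{\nu}$ and $\epsilon \leq 1$. Then $\Vert \bZ J_{\Delta} \Vert_F \leq \Vert \bar{\bZ} J_{\Delta} \Vert_F + 2\kappa \Vert E \Vert_F \leq C \sqrt{n}\, x$. The identity $M_{\Delta} - \bar{M}_{\Delta} = E J_{\Delta} \bZ^t + \bar{\bZ} J_{\Delta} E^t$ and its analogue for $\Theta'$ give
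$$
\Vert M_{\Delta} - \bar{M}_{\Delta} \Vert_F + \Vert M_{\Theta'} - \bar{M}_{\Theta'} \Vert_F \leq C \epsilon n x \qquad \text{and} \qquad \Vert M_{\Delta} - \bar{M}_{\Delta} \Vert_{*} \leq C \epsilon x^2 \sqrt{n \nu}.
$$
In particular $\Vert M_{\Delta} \Vert_F \leq C n x$, and
\begin{align*}
\big\vert \ip{M_{\Theta'}}{M_{\Delta}} - \ip{\bar{M}_{\Theta'}}{\bar{M}_{\Delta}} \big\vert &\leq \Vert M_{\Theta'} - \bar{M}_{\Theta'} \Vert_F \Vert M_{\Delta} \Vert_F + \Vert \bar{M}_{\Theta'} \Vert_2 \Vert M_{\Delta} - \bar{M}_{\Delta} \Vert_{*} \\
&\leq C \epsilon n^2 x^2.
\end{align*}
Similarly, $\tr(\bY \Delta \bX^t)$ changes by at most $\Vert E \Vert_F ( \Vert \bZ J_{\Delta} \Vert_F + \Vert \bar{\bZ} J_{\Delta} \Vert_F ) \leq C \epsilon n x^2$. So $D \geq \bar{D} - C \epsilon x^2 > 0$ for a small constant $\epsilon$, and \eqref{Pair} follows from Lemma \ref{LemIso}.

For (b), we use the model \eqref{Model} with $h = \lfloor q/4 \rfloor$ and $p' = p - 3h$. The map $\rho \mapsto \rho/(1-\rho^2)$ has derivative at least $1$ and $\tau \leq \rho_0/2$, so we can choose $\rho \in [\rho_0/2, \rho_0]$ such that $\rho/(1-\rho^2)$ is a multiple of $\tau$. For $1 \leq j \leq p'$, let $F_j$ have a single non-zero entry, equal to $\tau/\rho^3 \leq 1$, in position $(1,j)$. By Lemma \ref{LemModel}, the direct links associated with $\pm F_j$ are matchings whose entries are multiples of $\tau$. By Lemma \ref{LemKL}, the laws $P_{\pm F_j}$ have pairwise divergences at most $C \nu \tau^2$. Apply Lemma \ref{LemBirge} to $P_{F_1}$ and $P_{-F_1}$. \hfill \qedsymbol

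\subsubsection*{Proof of Corollary \ref{CorSel}}
Let $\cF$ be the finite set of matrices of $\cB$ whose entries are multiples of $\tau$. Theorem \ref{ThmPrior}(a) gives
$$
\dP(\widetilde{\Theta} \neq \Ts) \leq \de^{-5} + C \Big[ \Big( 1 + 2 \sum_{j \geq 1} \de^{-c \nu \tau^2 j^2} \Big)^{pq} - 1 \Big].
$$
Since $pq \leq p^2$, this is at most $0.1$ when $\nu \tau^2$ exceeds a large multiple of $\ln p$. Conversely, the laws $P_{F_1}, \ldots, P_{F_{p'}}$ above correspond to distinct supports, and $\ln p' \geq \ln(p/4) \geq \frac{1}{3} \ln p$. Lemma \ref{LemBirge} applies to them when $\nu \tau^2 \leq c \ln p$. Finally, for any $a > 0$, the inequality $\nu \geq a$ holds if $n \geq a + \sqrt{aq}$ and fails if $n \leq (a + \sqrt{aq})/2$. \hfill \qedsymbol

\appendix
\section{Order of the constants}

All the constants depend only on $\kappa$. The lower bounds use $\rho_0 = (1-\kappa^{-1})/3$ and $\tau_0 = (\rho_0/2)^3$, and the constants of Lemmas \ref{LemKL} and \ref{LemPack} are absolute. For the upper bound, $C_0$ is fixed first, in Lemma \ref{LemScore}, and it determines $\mu = 2 C_0 \sqrt{\ell/\nu}$. In Lemma \ref{LemCurv}, we then fix $\delta$ and the constants defining $\cG$, next $\epsilon$, and last $\epsilon_0$. The constant $\epsilon$ of Section \ref{SecProPrior} is chosen separately, after the set $\cG$ of that section.

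\begin{thebibliography}{99}

\bibitem{APP} F. Andrade, G. Peyr\'e and C. Poon. Sparsistency for inverse optimal transport. \textit{ICLR} (2024). arXiv:2310.05461.

\bibitem{CMR} J. Chiquet, T. Mary-Huard and S. Robin. Structured regularization for conditional Gaussian graphical models. \textit{Stat. Comput.} 27 (2017).

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.

\bibitem{El} R. Eldan. An efficiency upper bound for inverse covariance estimation. \textit{Israel J. Math.} 207 (2015). arXiv:1112.0669.

\bibitem{GMRZ} C. Gao, Z. Ma, Z. Ren and H. H. Zhou. Minimax estimation in sparse canonical correlation analysis. \textit{Ann. Statist.} 43 (2015).

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \textit{SIAM Rev.} 53 (2011).

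\bibitem{Hy} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \textit{J. Mach. Learn. Res.} 6 (2005).

\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \textit{NeurIPS} (2018).

\bibitem{LQ} K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \textit{J. R. Stat. Soc. Ser. B} 62 (2000).

\bibitem{LSSF} S. Liu, T. Suzuki, M. Sugiyama and K. Fukumizu. Structure learning of partitioned Markov networks. \textit{ICML} (2016). arXiv:1504.00624.

\bibitem{MLL} C. Ma, J. Lu and H. Liu. Inter-subject analysis: inferring sparse interactions with dense intra-graphs. arXiv:1709.07036 (2017).

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \textit{Ann. of Math.} 182 (2015).

\bibitem{MKL} K. V. Mardia, J. T. Kent and A. K. Laha. Score matching estimators for directional distributions. arXiv:1604.08470 (2016).

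\bibitem{Ma} P. Massart. \textit{Concentration Inequalities and Model Selection}. Lecture Notes in Math. 1896. Springer, 2007.

\bibitem{OJP} E. Okome Obiang, P. J\'ez\'equel and F. Pro\"ia. A partial graphical model with a structural prior on the direct links between predictors and responses. arXiv:2003.11869 (2020).

\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \textit{Ann. Statist.} 43 (2015).

\bibitem{SK} K.-A. Sohn and S. Kim. Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. \textit{AISTATS} (2012).

\bibitem{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \textit{Bernoulli} 24 (2018).

\bibitem{YZ} X.-T. Yuan and T. Zhang. Partial Gaussian graphical model estimation. \textit{IEEE Trans. Inform. Theory} 60 (2014). arXiv:1209.6419.

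\end{thebibliography}

\end{document}
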